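# Combining Monitors without Paying for Their Product: A Dichotomy for Reactive Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitors are a cheap addition to LTL synthesis when control alternates strictly between one monitor and a controller. We determine which richer combinations can be solved exactly without building the product of the monitors. An *orchestration* is a finite graph of modes that says when deterministic, possibly infinite-state, monitors are run, suspended, restarted or copied. We assume that each mode can be held for arbitrarily long. A two-pebble game, solvable in polynomial time, classifies each orchestration as *entangled* or not. If it is not entangled, the realisability of every LTL formula is effectively a Boolean combination of MSO properties of the individual monitors. For a fixed safety formula and explicit finite monitors, synthesis then takes time linear in the sum of their sizes. If it is entangled, realisability of a fixed safety formula is undecidable for one-counter monitors. Under the Orthogonal Vectors hypothesis, another fixed safety formula then needs essentially quadratic time for finite monitors. Three monitors that run one at a time can be entangled even though any two instances alternate only boundedly often.

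**Keywords:** synthesis · temporal logic · monitoring · composition theorems

## 1 Introduction

Counting, averaging and matching long sequences of events are awkward to specify in LTL and expensive to synthesise. Azzopardi, Piterman and Schneider [3] proposed to leave such tasks to a hand-written monitor. When the monitor flags, it hands control to a synthesised controller, which may later restart it. Their procedure does not explore the states of the monitor, and it is sound but incomplete. They ask what happens with several monitors, with monitors in parallel, with interrupts, and with an orchestrator that switches components on and off.

A complete procedure must learn something about each monitor, if only whether it can flag. The cost one can hope to avoid is that of the *product*. For finite monitors the product multiplies the state spaces. For infinite ones it can destroy decidability, since two counters simulate a Turing machine.

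We characterise the ways of combining monitors for which the product can always be avoided. One might expect the only obstacle to be two monitors that take turns unboundedly often without being restarted. There is a second obstacle. The environment can load a guess of one monitor's state into another monitor, and the controller can either challenge the guess or carry on with it. Information is then relayed from instance to instance, although no pair of instances stays together for long. We show that a small game about such relays captures every obstacle.

We make three contributions.

- We define orchestrations, which cover transfer of control, parallel execution, interrupts, restarts and checkpoints. We attach to each a *relay game*.
- When the game has no winning position, we prove a composition theorem for arbitrary deterministic monitors. It gives complete procedures that analyse each monitor separately.
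- When the game has a winning position, we prove undecidability for counters, and a conditional quadratic lower bound for finite monitors.

Throughout, alphabets are finite and each mode can be held for arbitrarily long. The longer proofs are sketched in the text and given in full in the appendix.

**Related Work.** Lustig and Vardi [12] synthesise compositions of components by transfer of control, without resuming a component in mid-computation. Finkbeiner and Schewe [8] characterise the architectures with decidable distributed synthesis. Our theorem has a similar form, but our controller has full information, and the difficulty comes from the memory of the monitors.

Monadic second-order logic (MSO) has composition theorems for sums [19], but composition fails for products in general [16]. Wöhrle and Thomas [21] obtain a composition theorem for first-order logic with reachability on finitely synchronised products. Ours is for full MSO on the tree of behaviours, and it has a converse. Our register operations are similar to those of Otto's higher-dimensional μ-calculus [15].

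The closest results on games concern multi-pushdown systems. Seth [18] decides parity games with boundedly many phases, and hence with boundedly many context switches. Atig et al. [2] prove non-elementary lower bounds for both. We allow arbitrary components, infinitely many switches, restarts and copying. Bounded context switching is a special case, while bounded phases, which exploit the structure of stacks, are not.

Our positive proof ends with the transfer theorem of Salvati and Walukiewicz [17], who also apply it to control-flow synthesis. The transformation that leads there is a form of lambda lifting [9]. The linear-time algorithm uses the finite-model method of higher-order model checking [1, 10]. Our negative proof uses the familiar guess-and-challenge technique of alternating computation.

## 2 Preliminaries

We write $[k]$ for $\{1,\dots,k\}$.

**Linear Temporal Logic.** We use LTL over finite alphabets, encoded by propositions. A *safety formula* is one whose violations all have a bad prefix. Its bad prefixes are recognised by a deterministic finite automaton [11].

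**Monitors.** A *monitor* $M=\langle S,s^0,\delta,\mathrm{fl}\rangle$ has a possibly infinite set of states $S$, an initial state $s^0$, transitions $\delta:S\times\Sigma\to S$, and flags $\mathrm{fl}:S\to\Lambda$. The sets $\Sigma$ and $\Lambda$ are finite. The *tree of* $M$ labels each $u\in\Sigma^*$ with $\mathrm{fl}(\delta(s^0,u))$. The flagging monitors of [3] are instances, with configurations as states.

The *counter* $C_n$ has states $\mathbb N$ and initial state $n$. It has letters to increment, to decrement (with no effect at zero) and to idle. Its flag tells whether the state is zero.

**Transfer Theorems.** An operation is *MSO-compatible* if from each MSO sentence about its result one can compute an equivalent MSO sentence about its argument.

**Theorem 1 ([6, 7, 17, 19]).** *The following operations are MSO-compatible:*

1. *interpreting a structure by MSO formulas in a fixed number of copies of another;*
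2. *unfolding a graph from a distinguished vertex;*
3. *taking the Böhm tree of a closed, possibly infinite, simply typed λ-term of base type, where the constants, the variables and the types of subterms come from fixed finite sets.*

*Moreover, an MSO sentence about a disjoint union of $k$ structures is effectively equivalent to a Boolean combination of MSO sentences about the parts.*

**Orthogonal Vectors (OV).** Given two sets of $m$ vectors in $\{0,1\}^d$, the OV problem asks whether some vector of the first is orthogonal to some vector of the second. The *OV hypothesis* states that this cannot be decided in time $m^{2-\varepsilon}\mathrm{poly}(d)$ for any $\varepsilon>0$. It follows from the Strong Exponential Time Hypothesis [20].

## 3 Orchestrations of Monitors

**Definition 1 (Orchestration).** An *orchestration* $O$ has registers $[k]$ and a finite set of modes, all reachable from an initial mode $p_0$. Each mode $p$ has a set $\mathrm{act}(p)\subseteq[k]$ of *active* registers. Edges are triples $(p,r,p')$ with $r:[k]\to[k]$. Every mode has the *waiting loop* $(p,\mathrm{id},p)$.

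Take monitors $M_1,\dots,M_k$, and write $S,\delta,\mathrm{fl}$ for their disjoint union. Play starts in $p_0$, with the initial state of $M_h$ in register $h$. A step in mode $p$ has three parts.

1. The environment chooses $a\in\Sigma^k$. Each active register $h$ reads $a_h$ and shows the flag of its new state.
2. The controller, knowing the history, chooses an output and an edge $(p,r,p')$.
3. Simultaneously, each register $h$ receives the content of register $r(h)$, and the mode becomes $p'$.

An LTL formula may speak of inputs, shown flags, outputs and edges. It is *realisable with* $M_1,\dots,M_k$ if some controller makes every play satisfy it.

A restart is a copy from a *spare* register, one that is never active and never overwritten. A formula can assume that all registers receive the same input. It can also make the edges follow the flags, or the requests of the environment.

The plays from mode $p$ and contents $s\in S^k$ form the *product tree*

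$$T(p,s)=\mathsf{in}\Big(\ \mathsf{out}_{p,a,f}\big(\,T(p',s^a\circ r)\,\big)_{(p,r,p')}\ \Big)_{a\in\Sigma^k}.$$

Here $s^a$ is $s$ after the active registers have read $a$, and $f$ lists the flags they show. A controller is a labelling of the $\mathsf{out}$ nodes by outputs and edges. So realisability is effectively an MSO property of the initial product tree.

A formula *decomposes over* $O$ if there is a Boolean combination of MSO sentences, each about the tree of a single $M_h$, that is equivalent to its realisability for all monitors.

**Definition 2 (Relay Game).** A position $(p,i,j)$ consists of a mode and two distinct registers, which carry pebbles 1 and 2. A round has three parts.

1. Prover may *offer* an unpebbled register of $\mathrm{act}(p)$. If she does, Refuter moves a pebble of his choice onto it.
2. Each pebble that is now on an active register *scores*.
3. Prover chooses an edge $(p,r,p')$ and moves each pebble from its register $h$ to some $h'$ with $r(h')=h$. The mode becomes $p'$.

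The waiting loop is always a legal choice. Prover wins if both pebbles score infinitely often. We call $O$ *entangled* if she wins from some position.

This is a generalised Büchi game of polynomial size. Hence entanglement is decidable in polynomial time, and Prover needs only finite memory.

**Theorem 2 (Dichotomy).** *Let $O$ be an orchestration.*

1. *Suppose that $O$ is not entangled.*
   - *(a) Every LTL formula decomposes over $O$, effectively.*
   - *(b) For each fixed safety formula, given explicit finite monitors with $n$ states in total, one can decide realisability, and construct a controller if there is one, in time $O(n)$.*
2. *Suppose that $O$ is entangled.*
   - *(a) For some safety formula it is undecidable, given $n$, whether it is realisable with $C_n$ in every register. This formula does not decompose.*
   - *(b) Under the OV hypothesis, for some safety formula and every $\varepsilon>0$, realisability with explicit finite monitors of $n$ states in total cannot be decided in time $O(n^{2-\varepsilon})$.*

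## 4 Synthesising without the Product

The equations for $T(p,s)$ are indexed by $k$ monitor states. We rewrite them, at the cost of higher types, until the recursion involves only one state at a time.

### 4.1 Schemes

We use simply typed λ-terms with least fixed-point combinators $Y$ over the constants $\mathsf{in}$ and $\mathsf{out}_{p,a,f}$. The base type denotes the finite and infinite partial trees under the approximation order $\sqsubseteq$. Arrow types denote continuous functions.

A *scheme* has finitely many *families*. A family $F$ has a type, a mode $\mu(F)$ and a set of *slots* $\mathrm{sl}(F)\subseteq[k]$. It stands for one unknown $F[s]$ for each $s\in S^{\mathrm{sl}(F)}$. If $s$ has further components, $F[s]$ ignores them.

A *call* $c$ from $F$ to $K$ gives each slot $h$ of $K$ a source $\mathrm{src}(h)\in\mathrm{sl}(F)$ and a word $u_h$ of length at most one. It maps $s$ to the tuple with $c(s)_h=\delta(s_{\mathrm{src}(h)},u_h)$. The call *reads* its sources, and it *steps* $\mathrm{src}(h)$ if $u_h$ is non-empty.

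A family has an equation

$$F[s]=B_F\ K_1[c_1(s)]\cdots K_m[c_m(s)],\tag{1}$$

where $B_F$ is a closed finite term. Any finite term built from calls can be put in this form by abstracting the calls. The only exceptions are *flag families*, which have one slot and the equation $F[s]=\lambda(x_f)_{f\in\Lambda}.\,x_{\mathrm{fl}(s)}$. For each mode $p$ there is a *root* family $R_p$, which has slots $[k]$ and is never called. A scheme is a finite object that does not depend on the monitors.

Consider a path of $O$ through modes $q_0,\dots,q_n$ with maps $r_1,\dots,r_n$. The *lineage* of a register $h$ at its end is given by $h_n=h$ and $h_{t-1}=r_t(h_t)$. The lineage *starts at* $h_0$. It is *active at* $t<n$ if $h_t\in\mathrm{act}(q_t)$.

**Definition 3 (Faithful Scheme).** A scheme is *faithful* if the following hold.

- **(F1)** For all monitors, its least solution has $R_p[s]=T(p,s)$.
- **(F2)** Every call to a flag family has a non-empty word.
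- **(F3)** For every call from $F$ to $K$ there is a non-empty path from $\mu(F)$ to $\mu(K)$ on which the lineage of each slot $h$ of $K$ starts at $\mathrm{src}(h)$, and is active somewhere if $u_h$ is non-empty.

**Lemma 1.** *Every orchestration has a faithful scheme.*

*Proof.* Take a family $T_p$ of mode $p$ with slots $[k]$, and put $R_p[s]=T_p[s]$. Give $T_p$ the equation of the product tree. In it, select $f$ by nested calls $\mathrm{Fl}_{p,h}[\delta(s_h,a_h)]$, for $h\in\mathrm{act}(p)$, to flag families of mode $p$ and slot $h$. For (F3), a call that comes from an edge uses that edge. All other calls use the waiting loop. ∎

### 4.2 Splitting a Family

Fix a family $F$. A *view* is a pair $(G,\pi)$, where $\pi$ is a partial map from $\mathrm{sl}(G)$ to $\mathrm{sl}(F)$. It records that slot $h$ still holds what slot $\pi(h)$ held in $F$. Slots in the domain of $\pi$ are *intact*, and the others are *altered*.

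A call from $G$ to $K$ *leads* from $(G,\pi)$ to $(K,\pi')$. Here $\pi'(h)=\pi(\mathrm{src}(h))$ if $u_h$ is empty and $\mathrm{src}(h)$ is intact, and $\pi'(h)$ is undefined otherwise. The call is *quiet* in this view if it reads only intact slots. It *touches* $i$ if it steps a slot $h$ with $\pi(h)=i$. A non-quiet call always leads to a view with an altered slot.

Composing the sources of a quiet call with $\pi$ gives a call from $F$, its *shortcut*. Let $Z(F)$ consist of the identity call on $F$ and the shortcuts of all quiet calls in views reachable from $(F,\mathrm{id})$. This set is finite and computable.

The *cone* of $z\in Z(F)$ consists of the view to which $z$ leads from $(F,\mathrm{id})$, and all views reachable from there by non-quiet calls. We say that $z$ *disturbs* $i$ if $z$ itself, or a non-quiet call from a view in its cone, touches $i$. Thus $z$ disturbs only slots that it reads, and the identity disturbs nothing.

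**Definition 4 (Coupled Slots).** Two distinct slots of $F$ are *coupled* if some $z\in Z(F)$ disturbs both. A family is *splittable* if it is not a root and has two slots that are not coupled.

**Lemma 2.** *From a faithful scheme with a splittable family $F$ one can compute a faithful scheme in which $F$ is replaced by finitely many new families. Each of them has fewer slots than some splittable family of the old scheme.*

*Proof sketch.* Let $i,j$ be uncoupled. The value of a quiet call depends only on the arguments of $F$, so it can be passed in as a parameter. Each cone can then be evaluated without $i$ or without $j$, and $F$ becomes a simultaneous fixed point over $Z(F)$. See Appendix A.1. ∎

**Lemma 3.** *If a faithful scheme has no splittable family, and some family other than a root has at least two slots, then $O$ is entangled.*

*Proof sketch.* A cone that disturbs two slots connects them by a chain of altered slots. Prover offers the intermediate registers of this chain when they are active. Whatever Refuter does, both pebbles score and arrive on two slots of one family, where she starts again. See Appendix A.2. ∎

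Call a scheme *unary* if every family other than a root has at most one slot.

**Proposition 1.** *If $O$ is not entangled, one can compute a faithful unary scheme.*

*Proof.* Start from Lemma 1. Repeatedly apply Lemma 2 to a splittable family with the largest number of slots. Each step replaces one element of the multiset of slot counts by finitely many smaller ones, so the process stops. By Lemma 3 the result is unary. ∎

### 4.3 From Unary Schemes to Controllers

*Proof of Theorem 2(1a).* Take a faithful unary scheme, and let $S$ be the set of nodes of the $k$ monitor trees. Build a graph with one copy of the right-hand side of each non-root unknown, and one for the initial root unknown. Replace each call by an edge to the copy that it names. Draw each $Y$ as a cycle that unfolds to $\lambda f.f(f(\cdots))$.

Since the scheme is unary, this graph is MSO-interpretable in a fixed number of copies of the disjoint union of the monitor trees. Its unfolding is a closed infinite λ-term over fixed finite sets of types and variables. The Böhm tree of this term is the value of the root in the least solution. By (F1) it is the initial product tree. Now translate the realisability sentence backwards through items 3, 2 and 1 of Theorem 1, and split it over the disjoint union. ∎

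The same proof decomposes every MSO property of the product tree.

*Proof of Theorem 2(1b).* Let $Q$ and $\Delta$ be the states and transition function of the bad-prefix automaton. Interpret the base type as the powerset of $Q$, and arrow types as monotone functions. Interpret $\mathsf{in}$ as union, and put

$$\mathsf{out}_{p,a,f}(X_e)_e=\{q:\text{for all outputs }b\text{ and edges }e\text{ from }p,\ \Delta(q,(a,f,b,e))\text{ is bad or in }X_e\}.$$

Sending $\bot$ to $\emptyset$ gives a continuous homomorphism $L$ from partial trees to this lattice. Since branching is finite, $L(T(p,s))$ is the set of automaton states from which the environment can force a violation. The graph of $L$ contains $(\bot,\emptyset)$ and is closed under limits of chains, so it extends to a logical relation that respects least fixed points. Hence the least solution of the unary scheme in the finite model has $R_p[s]=L(T(p,s))$.

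The non-root part has $O(n)$ equations of constant size over lattices of constant height. A worklist algorithm solves it in time $O(n)$. Label each monitor state with the values of all one-slot families at that state and at its successors. The labels of $s_1,\dots,s_k$ determine $R_p[s]$, which decides realisability.

The controller is a fixed Mealy machine that stores the mode and automaton state and reads the labels of the register contents. It picks an output and an edge for which the next automaton state is neither bad nor losing. ∎

**Corollary 1.** *Let $O$ not be entangled, and let $\varphi$ be any LTL formula.*

1. *Realisability is decidable for every class of monitors whose trees have uniformly decidable MSO theories.*
2. *For explicit finite monitors with $n_1,\dots,n_k$ states it is decidable in time $O(\sum_h n_h^5)$, with a constant depending on $O$ and $\varphi$.*
3. *For real-time deterministic pushdown monitors it is decidable, and a computable controller can be constructed whenever $\varphi$ is realisable.*

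*Proof sketch.* The first two items follow from Theorem 2(1a). For the third, the unary scheme becomes a finite recursion scheme. See Appendix A.3. ∎

## 5 The Price of Entanglement

Call a monitor *addressable* if it meets three conditions.

- A letter $\mathit{idle}$ fixes every state.
- All states are reachable from each other.
- From every state, repeating a letter $\mathit{pop}$ reaches the flag $\mathit{end}$. The sequence of flags up to that point determines the starting state.

A *two-head automaton* $A$ is a nondeterministic finite automaton with configurations $(q,x,y)$, where $x,y$ are monitor states. Depending on $q$, $\mathrm{fl}(x)$ and $\mathrm{fl}(y)$, a transition changes $q$ and applies one letter to $x$ and one to $y$. It *accepts* from a configuration if it can reach an accepting state. We take its initial state $q_0$ to be non-accepting.

**Lemma 4.** *Let $O$ be entangled. For every two-head automaton $A$ there is a safety formula $\varphi_A$ with the following property. For every addressable $M$, the formula is realisable with $M$ in every register if and only if $A$ does not accept from $(q_0,s^0,s^0)$. The inputs of $\varphi_A$ carry extra signals, which $M$ ignores.*

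*Proof sketch.* The play follows a winning strategy of Prover, with the two heads on the pebbled registers. At an offer, the environment is meant to reproduce the first head in the offered register. The controller either continues with the reproduction or has it tested for equality. The test is again a two-head computation. See Appendix B. ∎

*Proof of Theorem 2(2).* (a) The counter $C_n$ is addressable, with decrement as $\mathit{pop}$. There is a fixed two-counter machine whose halting from $(n,0)$ is undecidable [13]. Let $A$ empty the second counter and then run this machine, and apply Lemma 4. The trees of the $C_n$ have uniformly decidable MSO theories [7, 14], so $\varphi_A$ cannot decompose.

(b) Given an OV instance, let the states of $M$ be the bit strings of length at most $\ell=\lceil\log_2 2md\rceil$, starting from the empty string. Assign a distinct string of length $\ell$ to each pair of a vector and a coordinate. The letters append a bit, delete the last bit ($\mathit{pop}$), move to the next coordinate of the same vector, or idle. A letter that does not apply acts as $\mathit{idle}$.

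The flag of the empty string is $\mathit{end}$, and every other flag shows the last bit. For an assigned string it also shows which set the vector is in, its entry at that coordinate, and whether the coordinate is first or last. This monitor is addressable and has $O(md)$ states.

A fixed two-head automaton guesses its way to the first coordinates of one vector from each set. It then advances both heads and accepts if the entries are never both 1. By Lemma 4, an $O(n^{2-\varepsilon})$ algorithm for $\varphi_A$ would contradict the OV hypothesis. ∎

## 6 Case Studies

If two registers are active in the same mode, Prover wins by waiting. So monitors in parallel are entangled.

In the remaining examples each mode has at most one active register. Prover then loses any play that eventually uses only waiting loops: once a pebble is on the active register, she can make no offer. We ignore spare registers, since a pebble that has scored never returns to one. Prover cannot take an edge that restarts a pebbled register.

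### 6.1 Transfer of Control and Interrupts

Suppose that every edge other than a waiting loop restarts the active register. This is the discipline of [3], extended to any number of monitors. A pebble that scores confines Prover to waiting loops, so the orchestration is not entangled. The same conclusion holds if only boundedly many non-waiting edges can be taken, as in bounded context switching.

For nested interrupts, let mode $h$ activate register $h$, and let every change of mode into $h$ restart all registers above $h$. A monitor can now be suspended and resumed infinitely often. After a change into mode $h$, both pebbles are on registers at most $h$. Refuter always moves the higher pebble, so the lower one never scores again. The orchestration is not entangled.

### 6.2 Restarts and Checkpoints

Three monitors run in cycles. Each cycle restarts one of them and then runs all three in turn, the restarted one first.

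If the restarts follow the order $1,2,3,1,2,3,\dots$, Refuter never moves pebble 1. Prover cannot pass the restart of its register, so she loses.

Now require only that no monitor is restarted twice in a row. Any two instances still coexist for at most two cycles. Yet Prover wins. She offers the register that has just been restarted, completes the cycle, and then restarts the register that Refuter vacated. This small relaxation makes synthesis with counters undecidable.

Finally, take one active register that can be saved to and restored from inactive checkpoints. With one checkpoint, both registers are pebbled and every save or restore would erase a pebble, so Prover loses. With two checkpoints she restores and saves each in turn, and wins.

## 7 Discussion

The dichotomy classifies orchestrations over all formulas. A particular formula may be easy on an entangled orchestration. Waiting loops matter for the lower bounds, because the environment needs time to load a register. Separate inputs for the registers are needed there only when several registers are active together.

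The constants in the upper bounds are computable but very large. This is to be expected, since bounded context switching is already non-elementary [2]. The time bounds count explicit states, so they remove the product of the monitors but not the cost of expanding a symbolic monitor.

The monitors of [3] flag only once. Theorem 2(2a) also holds for a counter of this kind, which flags and stops when decremented at zero. In the protocol of Appendix B, where a flag would be recorded, the environment instead announces whether the register is zero. Before leaving the mode, the controller may dispute this by demanding one decrement, and the outcome decides the play. Any other flag makes the environment lose. A truthful environment never causes one, as we may assume that the machine never decrements zero.

## 8 Conclusions

We have characterised the orchestrations with waiting loops for which realisability can be decided by examining each monitor separately. They are exactly those for which synthesis with counters is decidable. Under the OV hypothesis, they are also exactly those for which every fixed safety formula can be handled in linear time.

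**Future Work.** We leave open the classification without waiting loops, and the classification of individual formulas on entangled orchestrations. It would also be useful to know whether the controllers of Theorem 2(1b), which read only a bounded label from each monitor, exist for liveness formulas.

## A Full Proofs for Section 4

### A.1 Proof of Lemma 2

**Construction.** Let $i,j$ be uncoupled slots of $F$, and write $Z=Z(F)$. For each $z\in Z$ choose $o(z)\in\{i,j\}$ that $z$ does not disturb. If $z$ fails to read one of $i,j$, call $z$ *simple* and choose an unread one. The identity is not simple. Let $\bar y=(y_z)_{z\in Z}$ be variables, where $y_z$ has the type of the target of $z$.

Take any $z$ that is not simple, put $o=o(z)$, and take any view $(G,\pi)$ in its cone with $o$ in the range of $\pi$. By (F2), $G$ is not a flag family. Add a family $G^{\pi,o}$ with mode $\mu(G)$, slots $\mathrm{sl}(G)\setminus\pi^{-1}(o)$, and equation

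$$G^{\pi,o}[s]=\lambda\bar y.\ B_G\,N_1\cdots N_m .$$

For a call $c$ of $G$ that leads to $(K,\pi')$, the corresponding term is

$$N=\begin{cases}
y_{z'} & \text{if } c \text{ is quiet with shortcut } z',\\
K^{\pi',o}[c(s)]\ \bar y & \text{if } c \text{ is not quiet and } o \text{ is in the range of } \pi',\\
K[c(s)] & \text{otherwise.}
\end{cases}$$

The removed slots are not needed here. A non-quiet call does not touch $o$, so every slot of $K$ with a source in $\pi^{-1}(o)$ lies in $\pi'^{-1}(o)$.

For each $z\in Z$, leading to the view $(K,\pi)$, add a family $W_z$ with mode $\mu(F)$, slots $\mathrm{sl}(F)\setminus\{o(z)\}$, and equation

$$W_z[s]=\begin{cases}
\lambda\bar y.\ K[z(s)] & \text{if } z \text{ is simple},\\
\lambda\bar y.\ K^{\pi,o(z)}[z(s)]\ \bar y & \text{otherwise.}
\end{cases}$$

In the second case $z$ reads $o(z)$ without stepping it. So $K^{\pi,o(z)}$ exists, and the call to it does not read $o(z)$.

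Let $\bar y(s)$ be the least solution of the finite system $y_z=W_z[s]\,\bar y$, for $z\in Z$. By Bekić's rule for simultaneous fixed points, $y_{\mathrm{id}}(s)$ is a closed finite term applied to the $W_z[s]$. Redefine

$$F[s]=y_{\mathrm{id}}(s).\tag{2}$$

The right-hand side calls only the $W_z$. Substitute it for every call to $F$, in old and new equations, and delete $F$.

**Faithfulness.** Every resulting call is an old call or a member of $Z$, restricted to some target slots, between families of the same modes as before. Words are unchanged, so (F2) holds. For (F3), a shortcut uses the concatenated paths of the calls that produce it, and the identity uses the waiting loop.

For (F1), let $\rho$ be the least solution of the new scheme, extended to $F$ by (2). Let $G_n[t]$ be the $n$th Kleene approximant of $G[t]$ in the old scheme. We prove three claims by induction on $n$, for all $s\in S^{\mathrm{sl}(F)}$.

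- **(i)** $G_n[t]\sqsubseteq\rho(G^{\pi,o}[t])\,\bar y(s)$ for each added $G^{\pi,o}$, whenever $t_h=s_{\pi(h)}$ for all intact $h$.
- **(ii)** $G_n[t]\sqsubseteq\rho(G[t])$ for every old family $G$.
- **(iii)** $K_n[z(s)]\sqsubseteq y_z(s)$ for every $z\in Z$ with target $K$.

They are trivial for $n=0$. Assume them for $n$.

For (i) at $n+1$, compare the arguments of $B_G$. A quiet call with shortcut $z'$ has $c(t)=z'(s)$, so (iii) applies. In the second case, $c(t)$ agrees with $s$ along $\pi'$, so (i) applies. In the third case (ii) applies.

Next, (iii) at $n+1$ for non-simple $z$ follows from (i) at $n+1$ and the equality $y_z(s)=\rho(W_z[s])\,\bar y(s)$. Taking $z=\mathrm{id}$ gives (ii) for $F$. For $G\ne F$, claim (ii) follows from the induction hypothesis, since $\rho$ satisfies the old equation of $G$. Finally, (iii) for simple $z$ follows from (ii) at $n+1$.

In the limit, $T(p,s)\sqsubseteq\rho(R_p[s])$. The tree $T(p,s)$ contains no $\bot$, so it is maximal and equality holds.

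**Number of slots.** Each $W_z$ has fewer slots than $F$, and each $G^{\pi,o}$ has fewer slots than $G$. It remains to show that this $G$ is splittable in the old scheme. It is not a root, as roots are never called. Let $(G,\pi)$ lie in the cone of the non-simple call $z$, with $o=o(z)$.

*Case 1: every slot of $G$ is intact.* Then $(G,\pi)$ is the view to which $z$ leads. As $z$ reads $i$ and $j$, there are slots $h,h'$ with $\pi(h)=i$ and $\pi(h')=j$. Along any sequence of calls from $G$, being intact relative to $G$ and relative to $F$ coincide. If some $z'\in Z(G)$ disturbed both $h$ and $h'$, its composite with $\pi$ would lie in $Z$ and disturb both $i$ and $j$. So $h,h'$ are uncoupled.

*Case 2: $G$ has an altered slot $h$.* Choose $h'$ with $\pi(h')=o$, and suppose that $z'\in Z(G)$ disturbs both $h$ and $h'$. Take a sequence of calls from $G$ whose last call has shortcut $z'$. Since $z'$ reads $h$, every call of the sequence reads a slot descended from $h$. All these calls are therefore non-quiet relative to $F$.

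Any later call that is non-quiet relative to $G$ is also non-quiet relative to $F$. Hence the call that touches $h'$ is a non-quiet call from a view in the cone of $z$, and it touches $o$. This contradicts the choice of $o$. So $h,h'$ are uncoupled. ∎

### A.2 Proof of Lemma 3

Let $X$ be the set of positions $(\mu(F),i,j)$, where $i,j$ are distinct slots of a non-root family $F$. It is non-empty. We show that from each such position Prover can force a return to $X$, with both pebbles scoring on the way. Repeating this wins the game.

**A chain of links.** Some $z\in Z(F)$ disturbs both $i$ and $j$. So there is a sequence of calls from $F$ ending in a quiet call $c$, with two continuations by non-quiet calls. The last call of the first continuation touches $i$, and that of the second touches $j$. A continuation may be empty, in which case its last call is understood to be $c$.

Arrange these calls as a trunk with two branches, and replace each call by its path from (F3). This gives a finite tree of edges of $O$, rooted at $\mu(F)$. The nodes at which $c$ and the later calls end are the *stations*. Each station carries a view of a non-root family, whose mode is that of the node.

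By (F3), the lineage of an altered slot at a station is active somewhere strictly above that station. The *origin* of the slot is the topmost pair of a node and a register at which its lineage is active. Slots with the same origin have lineages that start at the same register of the root.

List the stations from the end of the first branch up to the end of $c$, and then down to the end of the second branch. Neighbouring stations are joined by a non-quiet call, so they have altered slots with a common origin. The first station has an altered slot whose lineage starts at $i$. The last has one whose lineage starts at $j$.

This selects two altered slots at each station, one towards each end of the list. Discard the stations where the two coincide. We obtain *links* $(w_t,g_t,h_t)$, for $1\le t\le m$, with these properties:

- $g_t$ and $h_t$ are distinct altered slots at station $w_t$;
- for $t<m$, the slot $h_t$ at $w_t$ and the slot $g_{t+1}$ at $w_{t+1}$ have the same origin $e_t$;
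- the lineage of $g_1$ starts at $i$, and that of $h_m$ starts at $j$.

Since $i\ne j$, we have $m\ge1$. Each link is a position in $X$.

**Prover's strategy.** Prover keeps a node $v$ and an interval $[a,b]$, initially the root and $[1,m]$. She maintains two invariants.

- The stations $w_a,\dots,w_b$ and the origins $e_a,\dots,e_{b-1}$ lie in the subtree of $v$.
- Pebble 1 is on the lineage of $g_a$, and pebble 2 is on the lineage of $h_b$.

If $a=b$ and $v=w_a$, she has reached $X$ and stops. Otherwise there are two cases.

*Some $e_t$ with $a\le t<b$ equals $(v,g)$.* Then $g$ is active at $v$. If $g$ is unpebbled, she offers it. Either way a pebble is now on $g$, and it scores. If it is pebble 1, she continues with $[t+1,b]$. If it is pebble 2, she continues with $[a,t]$. She takes the waiting loop, and the invariants hold.

*No such origin is at $v$.* Each $e_t$ lies above both $w_t$ and $w_{t+1}$. So all the stations and origins of the interval lie in the subtree of a single child of $v$. She takes the edge to that child, and moves each pebble along its lineage.

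Every round shortens the interval or descends in the finite tree, so she eventually stops. If $a$ has ever changed, pebble 1 scored at that moment. If not, pebble 1 has followed the whole lineage of $g_1$ and scored at its origin. The same holds for pebble 2. ∎

### A.3 Proof of Corollary 1

Item 1 is immediate from Theorem 2(1a).

For item 2, turn each MSO sentence into a parity tree automaton. Its acceptance game on $M_h$ has $O(n_h)$ vertices and a fixed number of priorities. Such games are solved in time $O(n_h^5)$ [5].

For item 3, monitor states are pairs $(q,\gamma w)$ of a control state and a non-empty stack, and moves and flags depend on $q$ and the top symbol $\gamma$. For each one-slot family $G$ of the unary scheme, introduce nonterminals $G_{q,\gamma}$ with one parameter for each pair of a one-slot family $G'$ and a control state $q'$. Represent $G[q,\gamma w]$ by $G_{q,\gamma}$ applied to the representations of all $G'[q',w]$, using $\bot$ below the bottom of the stack.

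Each call from $G[q,\gamma w]$ to a one-slot family names a state with stack $w'w$, where $w'$ does not depend on $w$. It is therefore a fixed nested application of the new nonterminals to the parameters. This gives a finite higher-order recursion scheme. The representations solve the equations of the unary scheme, so the generated tree is above the product tree in $\sqsubseteq$. By maximality the two are equal.

MSO is decidable on trees generated by recursion schemes. Moreover, if such a tree satisfies $\exists U\,\psi(U)$, one can construct a recursion scheme that generates it with a witness $U$ marked [4, Theorem 9.12]. Apply this in turn to the sets that encode a winning controller. The controller computes its choices by evaluating the resulting scheme along the current play. ∎

## B Full Proof for Section 5

**Proof of Lemma 4.** Add a new state $\mathit{eq}$ to $A$. From it, $A$ is stuck if the two flags differ, and moves to an accepting state if both are $\mathit{end}$. Otherwise it applies $\mathit{pop}$ to both heads and stays in $\mathit{eq}$. On an addressable monitor, $A$ accepts from $(\mathit{eq},x,y)$ exactly when $x=y$.

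**The protocol.** Fix a winning position $(p,i,j)$ and a finite-memory winning strategy of Prover. Unless stated otherwise, the environment must send $\mathit{idle}$ to every register and the controller must take the waiting loop. The first player to break a rule loses. The controller wins if the protocol goes on forever.

The controller first follows a fixed path to $p$, after which every register still holds $s^0$. From then on the protocol stores the position and memory of Prover and a state $q$ of $A$. Each pebble is either *pending* with a stored letter or *ready* with a stored flag. Initially $q=q_0$, and both pebbles are pending with $\mathit{idle}$.

The *value* of a pebble is the content of its register after its pending letter, if any, is applied. With values $x$ and $y$, the current *claim* is that $A$ accepts from $(q,x,y)$. Each round of the relay game is played in three stages.

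1. If both pebbles are ready, the environment names a transition of $A$ that matches $q$ and the stored flags, and loses if there is none. The state $q$ is updated and the two letters become pending. If $q$ is now accepting, the environment wins.
2. If Prover offers a register $h$, the environment sends letters of its choice to $h$ until it signals that it has finished. The controller then chooses between moving pebble 1 to $h$ with $q$ unchanged, and moving pebble 2 to $h$ with $q$ set to $\mathit{eq}$. The moved pebble becomes pending with $\mathit{idle}$.
3. The environment sends each pending pebble on an active register its letter. That pebble becomes ready, and the flag shown is stored. The controller takes Prover's edge, and the pebbles move as her strategy prescribes.

If stage 2 leaves $z$ in register $h$, the controller is choosing between the claims for $(q,z,y)$ and $(\mathit{eq},x,z)$. Stage 3 changes neither value.

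The protocol is a deterministic finite automaton on plays, and it does not depend on $M$. Let the controller also output the state of this automaton. The formula $\varphi_A$ says that these outputs are correct and that the environment never wins. It is a safety formula.

**If the initial claim is false,** the controller keeps the claim false. Every transition from a false claim gives a false claim. At an offer it moves pebble 1 if $z=x$, and pebble 2 otherwise. No accepting state is reached, so $\varphi_A$ is realisable.

**If the initial claim is true,** the environment loads $z=x$ at every offer. It can do so in finitely many steps, since all states are reachable from each other. Both of the controller's options are then true claims. In stage 1 the environment follows a shortest accepting run.

The play follows Prover's winning strategy, so both pebbles keep scoring. A pebble that scores is ready at the end of that round. It is also ready at the end of each later round until the next transition, because a moved pebble scores at once. Hence only finitely many rounds pass between transitions.

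An offer changes the configuration $(q,x,y)$ only by switching from a state other than $\mathit{eq}$ to $(\mathit{eq},x,x)$, and this happens at most once. Every transition reduces the distance to acceptance. So the environment wins after finitely many steps, and $\varphi_A$ is not realisable. ∎
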